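# On the Size of Approximate Linear Programs for Subdifferentials and Vertex Covers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fujishige described the subdifferentials of a submodular function on the ideals of an $n$-element poset by flows in the Hasse diagram, which may have order $n^2$ arcs. We show that, in the worst case, a substantially smaller linear program cannot replace this description even approximately. Fix $\delta>0$ and $0<\varepsilon\le1$. For all large $n$ there is a poset on which every inner approximation of a subdifferential with at most $n^{2-\delta}$ inequalities has a recession cone missing some extreme vector by more than $1-\varepsilon$ in the $\ell_1$-norm. An orthant already attains distance $1$. Similarly, for every fixed $\rho\ge1$ and all large $n$, there is an $n$-vertex bipartite graph for which every linear relaxation approximating minimum-weight vertex cover within the factor $\rho$, for all nonnegative weights, has more than $n^{2-\delta}$ inequalities. Auxiliary variables and equations are unrestricted. The construction is probabilistic.

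**Keywords:** Submodular functions, subdifferentials, extreme rays, extended formulations, vertex cover, nonnegative rank.

## 1. Introduction

Fujishige [6] determined the extreme rays of the subdifferentials of a submodular function on the ideals of a poset. Apart from signed unit vectors, they correspond to arcs of the Hasse diagram. He used them to certify minimum-weight ideals by flows, with one nonnegative variable for each arc. For posets of height two this problem is equivalent to minimum-weight vertex cover in a bipartite graph. We ask whether a much smaller linear program can do the same work if auxiliary variables and a large error are permitted.

For exact descriptions, Aprile, Faenza, Fiorini, Huynh and Macchia [1] showed that $O(n^2/\log n)$ inequalities suffice for every $n$-vertex bipartite graph and that $\Omega(n\log n)$ are sometimes necessary. The latter is the best published lower bound known to us. For general graphs, the edge relaxation approximates vertex cover within the factor $2$ [11]. Bazzi, Fiorini, Pokutta and Svensson [2] proved that every smaller constant factor requires superpolynomial size. Their theorem does not apply to bipartite graphs or to factors of $2$ and above.

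We prove that **every constant factor requires $n^{2-o(1)}$ inequalities in the worst case, already for bipartite graphs** (Theorem 5.2). As in [2], the constraints may depend on the graph but not on the weights. This determines the exponent for every constant factor on bipartite graphs, and for every constant factor of at least $2$ on general graphs. It may be compared with the conditional bound of Dell and van Melkebeek [5] on sparsifying vertex cover instances. For subdifferentials we obtain posets on which $n^{2-\delta}$ inequalities approximate the worst extreme ray essentially no better than an orthant does (Theorem 5.1).

The proof has two parts. Section 3 constructs two cross-intersecting set families. A test that reads one of two disjoint sets completely, and the other only locally, cannot certify that the second set lies outside its family. Section 4 turns these families into a random dense graph in which every term of a nonnegative factorization behaves like such a test on all but very few edges.

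The passage from local tests to linear programs follows the lifting method of [4], [8] and [13], and we use the density-restoring decomposition of [9]. The comparison of local tests under several measures is in the spirit of [7]. The new ingredients are the families of Section 3 and a form of lifting that loses only an arbitrarily small power of $n$ against the number of edges.

## 2. Definitions and Preliminaries

Let $\mathcal P=(E,\preceq)$ be a finite poset, $\mathcal D$ its lattice of ideals, and $f:\mathcal D\to\mathbb R$ a submodular function. Write $\chi_X$ for the characteristic vector of $X$, $x(X)=\sum_{e\in X}x(e)$, and $[m]=\{1,\dots,m\}$. For $A\in\mathcal D$ the subdifferential and its recession cone are

$$\partial f(A)=\{x\mid x(X)-x(A)\le f(X)-f(A)\ \ (X\in\mathcal D)\},$$

$$C_f(A)=\{x\mid x(X)\le x(A)\ \ (X\in\mathcal D)\}.$$

If $v$ covers $u$ in $\mathcal P$, we call $a=(v,u)$ a *Hasse arc* and put $\zeta(a)=\chi_{\{v\}}-\chi_{\{u\}}$. By [6, Theorem 3.2], the extreme rays of $C_f(A)$ are represented by the following *extreme vectors*:

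- $\zeta(a)$, for Hasse arcs with both ends in $A$ or both ends outside $A$;
- $\chi_{\{e\}}$, for minimal elements $e$ of $\mathcal P$ in $A$;
- $-\chi_{\{e\}}$, for maximal elements $e$ of $\mathcal P$ outside $A$.

The *extension complexity* $\operatorname{xc}(Z)$ of a nonempty polyhedron $Z$ is the least number of inequalities in a system of linear equations and inequalities whose solution set projects onto $Z$. Setting the right-hand sides to zero shows that the recession cone satisfies $\operatorname{xc}(\operatorname{rec}Z)\le\operatorname{xc}(Z)$.

The *nonnegative rank* $\operatorname{rank}_+M$ is the least number of nonnegative rank-one matrices with sum $M$.

**Lemma 2.1** ([14], [3]): If $x_j$ are points of $Z$ and $L_i$ are affine functions nonnegative on $Z$, then $\operatorname{rank}_+(L_i(x_j))\le\operatorname{xc}(Z)+1$.

(Proof) Take a smallest system for $Z$. By Farkas' lemma, on its solution set each $L_i$ is a nonnegative combination of the slacks and the constant $1$. Evaluate these identities at a preimage of each $x_j$. Q.E.D.

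For a graph $G$ and $0<\varepsilon\le1$, define a matrix $M_\varepsilon(G)$ with rows indexed by edges $uv$, columns indexed by vertex covers $W$, and entries

$$M_\varepsilon(G)(uv,W)=\chi_W(u)+\chi_W(v)-\varepsilon. \tag{2.1}$$

Besides the inequalities of Chernoff and Hoeffding, we need the following result.

**Lemma 2.2** (Kim and Vu [12]): Let $F$ be a multilinear polynomial of degree $r\ge1$, with nonnegative coefficients, in $L$ independent $0/1$ variables. Let $E'$ be the largest expectation of a partial derivative of $F$ of order at least one, and let $E''=\max\{\mathbb EF,E'\}$. Then for $\lambda>1$,

$$\Pr\big[\,|F-\mathbb EF|>a_r\sqrt{E'E''}\,\lambda^r\big]\le b_rL^{r-1}e^{-\lambda},$$

where $a_r$ and $b_r$ depend only on $r$.

All measures below are nonnegative measures on finite sets. They need not have total mass one.

## 3. Cross-Intersecting Families and Local Tests

Families $\mathcal S$ and $\mathcal T$ are *cross-intersecting* if every member of $\mathcal S$ meets every member of $\mathcal T$. This section proves the following theorem.

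**Theorem 3.1:** Let $K$ be a positive integer and $0<\eta\le1$. There exist a finite set $I$, positive integers $p,\ell$, cross-intersecting families $\mathcal S,\mathcal T\subseteq2^I$, and measures $\mu,\sigma_1,\sigma_2$ on

$$\Pi=\{(S,T)\mid S,T\subseteq I,\ S\cap T=\emptyset,\ |S|\le p,\ |T|\le\ell\}$$

with the following properties.

(i) We have $\mu(\Pi)\ge1$ and $\sigma_1(\Pi),\sigma_2(\Pi)\le1+\eta$. Moreover, $\sigma_1(S\notin\mathcal S)\le\eta$ and $\sigma_2(T\notin\mathcal T)\le\eta$.

(ii) For all $Q,Q',T_0\subseteq I$ with $|Q|\le K\ell$,
$$\mu(S\cap Q=Q',\ T=T_0)\le\sigma_1(S\cap Q=Q',\ T=T_0).$$

(iii) For all $Q,Q',S_0\subseteq I$ with $|Q|\le Kp$,
$$\mu(S=S_0,\ T\cap Q=Q')\le\sigma_2(S=S_0,\ T\cap Q=Q').$$

We first fix the parameters. Put $q=8K+2$, $\gamma=2^{-q-1}$ and $s=\lceil40/\eta\rceil$. Choose a positive integer $k_0$ such that $(k+1)2^{-k}\le s^{-2}$ for all $k\ge k_0$, and put

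$$t=s^2k_0/\gamma,\qquad h=st,\qquad \ell=q(h+1). \tag{3.1}$$

Finally, let $R$ be a sufficiently large power of two. None of the preceding parameters depends on $R$.

Let $\Gamma$ be the set of pairs $(\lambda,z)$, where $\lambda:[R]\to[q]$ is a map and $z\in[q]$. For $i\in[R]$ define

$$S_i=\{(\lambda,\lambda(i))\mid\lambda:[R]\to[q]\}.$$

A *block* is a set $b=\{\lambda\}\times B\subseteq\Gamma$ with $|B|=q/2$. Its *label* $\omega(b)\in\mathbb F_2^R$ has $i$-th coordinate $1$ exactly when $\lambda(i)\in B$, that is, when $b$ meets $S_i$. A uniformly random block has a uniformly random label.

Let $P_i$ be the uniform distribution on the blocks disjoint from $S_i$. Under $P_i$ the map $\lambda$ is still uniform, and the label is uniform on the group

$$G_i=\{g\in\mathbb F_2^R\mid g_i=0\}.$$

**Lemma 3.2:** If $Q\subseteq\Gamma$ and $|Q|\le2Kq^R$, then $P_i(b\cap Q=\emptyset)\ge\gamma$.

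(Proof) For at least half of the maps $\lambda$, at most $4K$ values $z$ satisfy $(\lambda,z)\in Q$. After excluding these values and $\lambda(i)$, at least $4K+1=q/2$ values remain. So at least one of the at most $2^q$ equally likely choices of $B$ gives a block disjoint from $Q$. Q.E.D.

Let $\pi_i$ be the distribution of the union of $h$ independent blocks drawn from $P_i$. Say that $T\subseteq\Gamma-S_i$ *pins* $i$ if it meets $S_j$ for every $j\ne i$. For large $R$, a sample from $\pi_i$ is very unlikely to pin $i$. Nevertheless, $\pi_i$ is locally dominated by a measure of nearly the same mass that is concentrated on pinning sets.

**Lemma 3.3:** For each $i\in[R]$ there is a measure $\tau_i$ on unions of at most $h+1$ blocks disjoint from $S_i$ with the following properties. Its mass is at most $1+4/s$, the sets that do not pin $i$ have mass at most $4/s$, and

$$\pi_i(T\cap Q=Q')\le\tau_i(T\cap Q=Q') \tag{3.2}$$

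for all $Q,Q'\subseteq\Gamma$ with $|Q|\le2Kq^R$.

(Proof) For $g\in G_i$ and a sequence $\mathbf b=(b_1,\dots,b_t)$ of blocks, put

$$F_g(\mathbf b)=2^{-t}|G_i|\sum_{\emptyset\ne J\subseteq[t]}\mathbf 1\Big[\sum_{j\in J}\omega(b_j)=g\Big]. \tag{3.3}$$

Its expectation under $P_i^t$ is $1-2^{-t}$. Let $g^*\in G_i$ have all coordinates other than the $i$-th equal to $1$. If $F_{g^*}(\mathbf b)>0$, then the union of the blocks pins $i$.

Divide a sequence of $h$ blocks into groups $\mathbf b^1,\dots,\mathbf b^s$ of length $t$, and define

$$F=\frac1s\sum_{r=1}^sF_{g^*}(\mathbf b^r)+\frac2s\prod_{r=1}^sF_0(\mathbf b^r)+\frac1{s^2}. \tag{3.4}$$

Let $\tau_i$ be the image of $F\cdot P_i^h+s^{-1}P_i^{h+1}$ under taking the union of the blocks. The first term of (3.4) contributes mass at most $1$, all on pinning sets. The other contributions total at most $4/s$. It remains to prove (3.2).

Fix $Q$ and $Q'$. Call a block *hidden* if it is disjoint from $Q$, and *visible* otherwise. The *view* of a sequence is obtained by replacing each hidden block by a blank. The event $\mathcal E$ that the union meets $Q$ exactly in $Q'$ is determined by the view. Given the view, the hidden blocks are independent, each with distribution $P_i(\,\cdot\mid b\cap Q=\emptyset)$. Call a view *good* if every group has at least $k_0$ hidden blocks.

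*Good views.* Fix a good view and a group $r$ with $k$ hidden blocks. In (3.3) retain only the sets $J$ that contain at least two hidden positions. Let $D_r(g)$ be the conditional expectation of the resulting sum, so that

$$0\le D_r(g)\le\mathbb E[F_g(\mathbf b^r)\mid\text{view}].$$

For a character $\psi:G_i\to\{1,-1\}$, let $x_\psi\in[-1,1]$ be the expectation of $\psi(\omega(b))$ for a hidden block. Expanding the indicator in characters gives $D_r(g)=\sum_\psi d_\psi\,\psi(g)$, where

$$d_\psi=\frac{(1+x_\psi)^k-1-kx_\psi}{2^k}\prod_{j\text{ visible}}\frac{1+\psi(\omega(b_j))}{2}. \tag{3.5}$$

By Bernoulli's inequality every $d_\psi$ is nonnegative. The trivial character has coefficient $1-(k+1)2^{-k}\ge1-s^{-2}$. If $\Delta_r\ge0$ denotes the sum of the other coefficients, then

$$D_r(g^*)\ge1-s^{-2}-\Delta_r,\qquad D_r(0)\ge1-s^{-2}+\Delta_r.$$

In particular,

$$\prod_rD_r(0)\ge(1-s^{-2})^{s-1}\sum_r\Delta_r\ge\frac12\sum_r\Delta_r.$$

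The groups are independent given the view, so (3.4) yields $\mathbb E[F\mid\text{view}]\ge1$. Hence

$$P_i^h(\mathcal E,\ \text{view good})\le(F\cdot P_i^h)(\mathcal E). \tag{3.6}$$

*Other views.* Let $\mathcal B_r$ be the event that group $r$ has fewer than $k_0$ hidden blocks. Add one more independent block to this group. For each of its $t+1$ positions $j$, let $\mathcal E_j$ be the event that $\mathcal E$ holds, block $j$ is hidden, and fewer than $k_0$ other blocks of the group are hidden.

A hidden block does not affect $\mathcal E$. Thus Lemma 3.2 gives $P_i^{h+1}(\mathcal E_j)\ge\gamma P_i^h(\mathcal E\cap\mathcal B_r)$. At most $k_0$ of the events $\mathcal E_j$ occur together, and therefore

$$(t+1)\gamma\,P_i^h(\mathcal E\cap\mathcal B_r)\le k_0P_i^{h+1}(\mathcal E).$$

Summing over $r$ and using (3.1), we obtain

$$P_i^h(\mathcal E,\ \text{view not good})\le s^{-1}P_i^{h+1}(\mathcal E). \tag{3.7}$$

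Adding (3.6) and (3.7) proves (3.2). Q.E.D.

(Proof of Theorem 3.1) Let $I$ be the disjoint union of two copies of $\Gamma$, and let $p=2q^R$, so that $|I|=qp$. Denote by $S_{ij}$ the union of $S_i$ in the first copy and $S_j$ in the second.

Let $H$ be the Sylvester–Hadamard matrix of order $R$. Its entries are $\pm1$ and sum to $R$. Since its operator norm is $\sqrt R$, we have Lindsey's inequality

$$\Big|\sum_{i\in J,\ j\in J'}H_{ij}\Big|\le R^{3/2}\qquad(J,J'\subseteq[R]). \tag{3.8}$$

Put $\mathcal S=\{S_{ij}\mid H_{ij}=-1\}$. Let $\mathcal T$ consist of all sets that meet every member of $\mathcal S$.

We regard $\pi_i\times\pi_j$ and $\tau_i\times\tau_j$ as measures on subsets $T$ of $I$, with one factor for each copy of $\Gamma$. Writing $[S]$ for the unit mass at $S$, define

$$\mu^\pm=\frac2{R^2}\sum_{H_{ij}=\pm1}[S_{ij}]\times(\pi_i\times\pi_j),\qquad
\sigma_2=\frac2{R^2}\sum_{H_{ij}=1}[S_{ij}]\times(\tau_i\times\tau_j).$$

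Define a probability measure $\nu$ as follows. Choose $h$ independent uniform blocks in each copy, let $T$ be their union, and let $S$ be a uniform $p$-subset of $I-T$. Set

$$\mu=\mu^+,\qquad\sigma_1=\mu^-+\eta\nu.$$

All these measures are supported on $\Pi$, and (iii) follows from Lemma 3.3.

The mass of $\mu^\pm$ is $1\pm1/R$, which gives the assertions of (i) about $\mu$ and $\sigma_1$. Taking $R\ge10/\eta$, we also have $\sigma_2(\Pi)\le(1+\eta/10)^3\le1+\eta$. If the two parts of $T$ pin $i$ and $j$, then $T$ meets every $S_{i'j'}$ other than $S_{ij}$. When $H_{ij}=1$, this implies $T\in\mathcal T$. Hence

$$\sigma_2(T\notin\mathcal T)\le2(\eta/10)(1+\eta/10)^2\le\eta,$$

and (i) is proved.

For (ii), fix $Q,Q'$ with $|Q|\le K\ell$. Also fix the sequence of $2h$ blocks that generates $T$, and let $w$ be its probability under uniform sampling. We compare the contributions of this sequence to the event $S\cap Q=Q'$ under $\mu^+$, $\mu^-$ and $\nu$. We may assume $Q'\subseteq Q-T$, since otherwise all three vanish.

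The pairs $(i,j)$ with $S_{ij}\cap T=\emptyset$ and $S_{ij}\cap Q=Q'$ form a product set $J\times J'$. Each contributes $2R^{-2}4^hw$ to $\mu^+$ or to $\mu^-$, according to the sign of $H_{ij}$. By (3.8), the contribution to $\mu^+$ exceeds that to $\mu^-$ by at most

$$2\cdot4^hR^{-1/2}w. \tag{3.9}$$

The sizes of $Q$ and $T$ are bounded independently of $R$. As $R\to\infty$, the probability that a uniform $p$-subset of $I-T$ meets $Q$ exactly in $Q'$ is therefore, uniformly,

$$(1+o(1))\,q^{-|Q'|}(1-1/q)^{|Q-T|-|Q'|}.$$

For large $R$ the contribution to $\eta\nu$ is thus at least $\eta q^{-K\ell}w/2$, which exceeds (3.9). Summing over the sequences with union $T_0$ proves (ii). Q.E.D.

## 4. A Lower Bound on Nonnegative Rank

**Theorem 4.1:** Fix $\delta>0$ and $0<\varepsilon\le1$. For every sufficiently large $n$ there is a bipartite graph $G$ on $n$ vertices with

$$\operatorname{rank}_+M_\varepsilon(G)\ge n^{2-\delta}.$$

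Choose an integer $d>12/\delta$. Apply Theorem 3.1 with

$$K=4d+12,\qquad\eta=\varepsilon/20,$$

and put $c=|I|$. These data remain fixed while $N=\lfloor n/2\rfloor$ tends to infinity. A probability is *negligible* if it is eventually smaller than every fixed power of $1/N$. Define

$$k=\lceil N^{1/(dp\ell)}\rceil,\quad\Lambda=k^{p\ell},\quad\alpha=k^{-\ell},\quad\beta=k^{-p},\quad m=k^{p+\ell}.$$

For large $N$,

$$N\le\Lambda^d\le2N,\qquad\alpha^p=\beta^\ell=1/\Lambda,\qquad\alpha\beta=1/m. \tag{4.1}$$

A *random left vertex* is a subset of $I\times[m]$ containing each element independently with probability $\alpha$. A *random right vertex* is defined in the same way with probability $\beta$. Take independent indexed families $U$ and $V$ of $N$ left and $N$ right vertices, and join $u\in U$ to $v\in V$ when $u\cap v=\emptyset$. This is the graph $G$. If $n$ is odd, add an isolated vertex.

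Put $Y=[m]^I$, and let $\mathbb E_y$ denote the uniform average over $Y$. For $y\in Y$ define

$$S(u,y)=\{i\in I\mid(i,y_i)\in u\},\qquad T(v,y)=\{i\in I\mid(i,y_i)\in v\}.$$

These sets are disjoint whenever $uv$ is an edge. Since $\mathcal S$ and $\mathcal T$ are cross-intersecting,

$$W(y)=\{u\in U\mid S(u,y)\notin\mathcal S\}\cup\{v\in V\mid T(v,y)\notin\mathcal T\}$$

is a vertex cover of $G$.

For a measure $\sigma$ on $\Pi$, extended by zero to all other pairs, put

$$\tilde\sigma(u,v,y)=\sigma(S,T)\,\alpha^{-|S|}\beta^{-|T|},\qquad\text{where }S=S(u,y),\ T=T(v,y).$$

This is defined whether or not $u$ and $v$ are disjoint. Let

$$\varphi_j=\tilde\mu-(1+\eta)\tilde\sigma_j\qquad(j=1,2).$$

Theorem 3.1(ii) with $Q=\emptyset$ gives $\mu(\Pi)\le\sigma_1(\Pi)\le2$. Hence

$$0\le\tilde\mu\le2\Lambda^2,\qquad|\varphi_j|\le4\Lambda^2. \tag{4.2}$$

Call $g:Y\to[0,1]$ *heavy* if $\mathbb E_yg\ge\Lambda^{-2d-3}$. For heavy $g$, write

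$$\Phi_j(u,v,g)=\frac{\mathbb E_y[g(y)\varphi_j(u,v,y)]}{\mathbb E_yg}.$$

**Lemma 4.2:** Fix $u\subseteq I\times[m]$ and a heavy $g$. A random right vertex $v$ satisfies $\Phi_2(u,v,g)\le\eta$ except with negligible probability, uniformly in $u$ and $g$. The same holds for $\Phi_1$ with the two sides interchanged.

(Proof) For a function $h$ on $Y$ and an event $\mathcal E\subseteq Y$, write $h(\mathcal E)=\sum_{y\in\mathcal E}h(y)$. Put $\theta=\beta\sqrt\alpha$.

*Decomposition.* For each $S_0\subseteq I$, start with $h_0(y)=g(y)\mathbf 1[S(u,y)=S_0]$ and repeat the following step while $\mathbb E_yh_0>\Lambda^{-2d-6}$. Choose an inclusion-maximal $Q\subseteq I$ for which some $z\in[m]^Q$ satisfies

$$h_0(y_Q=z)\ge\theta^{|Q|}h_0(Y). \tag{4.3}$$

Such a set exists, since $Q=\emptyset$ qualifies. Call $h=h_0\mathbf 1[y_Q=z]$ a *piece*, and subtract it from $h_0$.

The pieces have disjoint nonempty supports, so there are at most $m^c$ of them. Maximality of $Q$ gives

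$$h(y_J=z')\le\theta^{|J|}h(Y)\qquad(J\subseteq I-Q,\ z'\in[m]^J). \tag{4.4}$$

Since $h_0\le1$, inequality (4.3) implies $m^{-|Q|}\ge\theta^{|Q|}\Lambda^{-2d-6}$. By (4.1) this means $\alpha^{|Q|/2}\ge\Lambda^{-2d-6}$, or

$$|Q|\le(4d+12)p=Kp. \tag{4.5}$$

The decomposition does not depend on $v$.

*Concentration.* For a piece $h$ and $J\subseteq I-Q$, put

$$F_J=h\big(J\subseteq T(v,y)\big)/h(Y).$$

This is a multilinear polynomial with nonnegative coefficients in the $cm$ indicators defining $v$. It has degree $|J|$ and mean $\beta^{|J|}$. By (4.4), a partial derivative of order $r\ge1$ has expectation at most $\theta^r\beta^{|J|-r}\le\sqrt\alpha\,\beta^{|J|}$.

Apply Lemma 2.2 for $J\ne\emptyset$, with $\lambda=k^{1/(8c)}$. Except with negligible probability, all pieces and all $J$ satisfy

$$F_J=(1+O(k^{-1/8}))\,\beta^{|J|}.$$

Since $c$ is fixed and $\beta\to0$, inclusion–exclusion then gives, uniformly,

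$$h\big(T(v,y)-Q=J\big)=(1+o(1))\,\beta^{|J|}h(Y). \tag{4.6}$$

*Comparison.* On the support of $h$, the set $T(v,y)\cap Q$ has a constant value $Q'$. Let $\mathcal F\subseteq\Pi$ be the event that $S=S_0$ and $T\cap Q=Q'$. By (4.6),

$$\sum_yh(y)\varphi_2(u,v,y)=\frac{h(Y)}{\alpha^{|S_0|}\beta^{|Q'|}}\Big((1+o(1))\mu(\mathcal F)-(1+\eta)(1+o(1))\sigma_2(\mathcal F)\Big).$$

For large $N$ this is nonpositive, by (4.5) and Theorem 3.1(iii). The at most $2^c$ remainders $h_0$ contribute at most

$$2^c\cdot4\Lambda^2\cdot\Lambda^{-2d-6}/\Lambda^{-2d-3}=2^{c+2}/\Lambda\le\eta$$

to $\Phi_2(u,v,g)$. This proves the first assertion.

For the second, interchange $(\alpha,p)$ with $(\beta,\ell)$. Then (4.5) becomes $|Q|\le K\ell$, and Theorem 3.1(ii) applies. Q.E.D.

A factorization may depend on the graph, so we need a statement that holds for all $g$ simultaneously. Define

$$U(g)=\{u\in U\mid\Phi_1(u,v,g)>3\eta\text{ for some }v\in V\},$$

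$$V(g)=\{v\in V\mid\Phi_2(u,v,g)>3\eta\text{ for some }u\in U\}.$$

**Lemma 4.3:** With probability $1-o(1)$, every heavy $g$ satisfies $|U(g)|<\Lambda^6$ and $|V(g)|<\Lambda^6$.

(Proof) By symmetry it suffices to treat $V(g)$. Fix $U$. A *sample* is a sequence of $\Lambda^5$ elements of $Y$. Call a set $v\subseteq I\times[m]$ *bad* for a sample if, for some $u\in U$, the average of $\varphi_2(u,v,\cdot)$ over the sample exceeds $2\eta$. Call the sample *admissible* if a random right vertex is bad for it with probability at most $N^{-2}$.

Admissibility does not depend on $V$. The probability that some admissible sample has at least $\Lambda^6$ bad vertices in $V$ is therefore at most

$$m^{c\Lambda^5}N^{\Lambda^6}N^{-2\Lambda^6}=o(1).$$

Fix $V$ for which this does not happen.

Let $g$ be any heavy function. Draw a sample with independent entries distributed proportionally to $g$. By (4.2) and Hoeffding's inequality, for any fixed $u$ and $v$ the sample average differs from $\Phi_2(u,v,g)$ by more than $\eta$ with probability at most $2\exp(-\eta^2\Lambda/32)$. This is negligible, and it has two consequences.

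First, with probability $1-o(1)$ the error is at most $\eta$ for all pairs in $U\times V$. Second, by Lemma 4.2 and a union bound over $U$, a fresh random right vertex is bad for the random sample with negligible probability. By Markov's inequality, the sample is then admissible with probability $1-o(1)$.

Choose a sample with both properties. Every member of $V(g)$ is bad for it, so $|V(g)|<\Lambda^6$. Q.E.D.

(Proof of Theorem 4.1) A pair $uv$ is an edge with probability $(1-1/m)^{cm}\ge4^{-c}$. Hence $G$ has at least $4^{-c}N^2/2$ edges with probability at least $4^{-c}/2$.

We have $\alpha m,\beta m\ge k$. By Chernoff's inequality, with probability $1-o(1)$ every left vertex has $(1+o(1))\alpha m$ elements in each set $\{i\}\times[m]$, and every right vertex has $(1+o(1))\beta m$. Fix a graph with all these properties that also satisfies the conclusion of Lemma 4.3.

For every edge $uv$ and every $(S,T)\in\Pi$, a uniform $y$ gives $(S(u,y),T(v,y))=(S,T)$ with probability $(1+o(1))\alpha^{|S|}\beta^{|T|}$. Put

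$$L(S,T)=\mathbf 1[S\notin\mathcal S]+\mathbf 1[T\notin\mathcal T]-\varepsilon,\qquad M(uv,y)=L(S(u,y),T(v,y)).$$

Thus $M(uv,y)$ is the entry of $M_\varepsilon(G)$ in column $W(y)$. For $\sigma\in\{\mu,\sigma_1,\sigma_2\}$ we have, uniformly over the edges,

$$\mathbb E_y[\tilde\sigma(u,v,y)M(uv,y)]=\sigma(L)+o(1), \tag{4.7}$$

where $\sigma(L)=\sum_{(S,T)\in\Pi}\sigma(S,T)L(S,T)$.

Suppose that $r=\operatorname{rank}_+M_\varepsilon(G)$ satisfies

$$r<\tfrac12\,4^{-c}N^2\Lambda^{-12}. \tag{4.8}$$

Write $M(uv,y)=\sum_j\lambda_j(uv)g_j(y)$ with at most $r$ nonnegative terms, scaled so that $\max g_j=1$. Since $M\le2$,

$$\lambda_j(uv)\le2,\qquad\sum_j\lambda_j(uv)\,\mathbb E_yg_j\le2. \tag{4.9}$$

For heavy $g_j$ the set $U(g_j)\times V(g_j)$ contains fewer than $\Lambda^{12}$ pairs. By (4.8), some edge $uv$ lies in none of these sets. Fix such an edge. For every heavy $g_j$, at least one of $\Phi_1(u,v,g_j)$ and $\Phi_2(u,v,g_j)$ is at most $3\eta$. Consequently,

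$$\mathbb E_y[g_j\tilde\mu]\le(1+\eta)\,\mathbb E_y[g_j(\tilde\sigma_1+\tilde\sigma_2)]+3\eta\,\mathbb E_yg_j.$$

For every other $g_j$, (4.1) and (4.2) give $\mathbb E_y[g_j\tilde\mu]\le2N^{-2}\Lambda^{-1}$. Multiply these inequalities by $\lambda_j(uv)$ and add them. Using (4.7), (4.9) and $r\le N^2$, we obtain

$$\mu(L)\le(1+\eta)\big(\sigma_1(L)+\sigma_2(L)\big)+6\eta+o(1). \tag{4.10}$$

By Theorem 3.1(i),

$$\sigma_j(L)\le(1-\varepsilon)(1+\eta)+\eta\le1-\varepsilon+2\eta\qquad(j=1,2).$$

Theorem 3.1(ii) with $Q=\emptyset$, together with cross-intersection, gives

$$\mu(T\in\mathcal T)\le\sigma_1(T\in\mathcal T)\le\sigma_1(S\notin\mathcal S)\le\eta.$$

Similarly $\mu(S\in\mathcal S)\le\eta$, so $\mu(L)\ge2-\varepsilon-2\eta$. Now (4.10) implies

$$2-\varepsilon-2\eta\le2-2\varepsilon+14\eta+o(1).$$

This says $\varepsilon\le16\eta+o(1)$, which contradicts $\eta=\varepsilon/20$ for large $N$.

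Thus (4.8) fails, and (4.1) gives $r\ge\frac12 4^{-c}N^2(2N)^{-12/d}$. Since $12/d<\delta$, this exceeds $n^{2-\delta}$ for large $n$. Q.E.D.

## 5. Subdifferentials and Vertex Covers

Let $P(\mathcal D)$ be the convex hull of the characteristic vectors of the ideals. Minimizing a modular function on $\mathcal D$ amounts to linear optimization over $P(\mathcal D)$.

**Theorem 5.1:** Fix $\delta>0$ and $0<\varepsilon\le1$. For every sufficiently large $n$ there is an $n$-element poset with the following properties.

(a) Let $f:\mathcal D\to\mathbb R$ be any submodular function, let $A\in\mathcal D$, and let $Z\subseteq\partial f(A)$ be a nonempty polyhedron with $\operatorname{xc}(Z)\le n^{2-\delta}$. Then some extreme vector $\zeta(a)$ of $C_f(A)$ satisfies

$$\|\zeta(a)-x\|_1>1-\varepsilon\qquad\text{for all }x\in\operatorname{rec}Z.$$

In particular, $\operatorname{xc}(\partial f(A))>n^{2-\delta}$ for every $f$ and every $A$.

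(b) Every polyhedron $Z\supseteq P(\mathcal D)$ with $\operatorname{xc}(Z)\le n^{2-\delta}$ contains a point $x$ with $x(v)-x(u)>1-\varepsilon$ for some Hasse arc $(v,u)$.

(Proof) We may assume $\delta<1$. Apply Theorem 4.1 with $\delta/2$ to obtain graphs on $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ vertices. For large $n$ each of these graphs $G$ satisfies

$$\operatorname{rank}_+M_\varepsilon(G)>n^{2-\delta}+2n+2. \tag{5.1}$$

Order each graph by putting $u\prec v$ for its edges $uv$, where $u\in U$ and $v\in V$. Then put every element of the first graph below every element of the second. The edges of both graphs are Hasse arcs of the resulting poset.

To a vertex cover $W$ of either graph associate the set $X_W=(W\cap U)\cup(V-W)$, adding all elements of the first graph when $W$ is a cover of the second. This set is an ideal. For an edge $uv$ of the same graph and $a=(v,u)$,

$$M_\varepsilon(G)(uv,W)=1-\varepsilon-\zeta(a)(X_W). \tag{5.2}$$

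If (b) fails, all the functions $1-\varepsilon-x(v)+x(u)$ are nonnegative on $Z$. Lemma 2.1 and (5.2) then contradict (5.1).

For (a), note that $A$ either contains the first graph or is disjoint from the second. Choose $G$ accordingly. For each of its arcs $a$, the vector $\zeta(a)$ is extreme in $C_f(A)$ and satisfies $\zeta(a)(A)=0$.

Suppose that for each such arc there is $x_a\in\operatorname{rec}Z$ for which $d_a=\zeta(a)-x_a$ has $\|d_a\|_1\le1-\varepsilon$. Put $z_W=\chi_A-\chi_{X_W}\in[-1,1]^E$. Then the entry (5.2) equals

$$\big(x_a(A)-x_a(X_W)\big)+\big(1-\varepsilon-\|d_a\|_1\big)+\sum_{e\in E}\Big(d_a^+(e)(1+z_W(e))+d_a^-(e)(1-z_W(e))\Big),$$

where $d_a^+$ and $d_a^-$ are the positive and negative parts of $d_a$.

Since $\operatorname{rec}Z\subseteq C_f(A)$, Lemma 2.1 shows that the first term has nonnegative rank at most $\operatorname{xc}(Z)+1$. The remaining terms together have nonnegative rank at most $2n+1$. This contradicts (5.1). Q.E.D.

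For $\rho\ge1$, call a polyhedron $Z$ a *$\rho$-relaxation of vertex cover* on $G$ if it contains $\chi_W$ for every vertex cover $W$ and

$$\inf_{x\in Z}\langle w,x\rangle\ge\frac1\rho\min_Ww(W)\qquad\text{for all }w\ge0. \tag{5.3}$$

**Theorem 5.2:** Fix $\rho\ge1$ and $\delta>0$. For every sufficiently large $n$ there is an $n$-vertex bipartite graph on which every $\rho$-relaxation $Z$ of vertex cover satisfies $\operatorname{xc}(Z)>n^{2-\delta}$.

(Proof) We may assume $\delta<1$. Take $G$ from Theorem 4.1 with $\varepsilon=1/\rho$ and with $\delta/2$ in place of $\delta$. For an edge $uv$, condition (5.3) with $w=\chi_{\{u,v\}}$ says that $x(u)+x(v)-1/\rho$ is nonnegative on $Z$. Lemma 2.1 gives $\operatorname{xc}(Z)\ge n^{2-\delta/2}-1$, which exceeds $n^{2-\delta}$ for large $n$. Q.E.D.

**Remark 5.1:** The threshold $1$ in Theorem 5.1 is best possible. The orthant of vectors nonnegative on $A$ and nonpositive on $E-A$ lies in $C_f(A)$, and it is within distance $1$ of every extreme vector. Its translate by any subgradient is an inner approximation of $\partial f(A)$ with $n$ inequalities. In (b), the unit cube has $2n$ inequalities and limits every violation to $1$.

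**Remark 5.2:** The exponent $2$ is also best possible. For modular $f$, the subdifferential is a translate of $C_f(A)$, which Fujishige's extreme vectors describe with $O(n^2)$ inequalities. For vertex cover, the edge relaxation has $O(n^2)$ inequalities and achieves $\rho=1$ on bipartite graphs and $\rho=2$ on all graphs. By comparison, the theta body gives an exact formulation for bipartite graphs with linear equations and a single positive semidefinite matrix of order $n+1$ [10].

**Remark 5.3:** Theorem 5.2 fails if $\rho$ is allowed to be $n^{\delta'}$ with $\delta'>\delta$ and $\delta<1$. For an integer $\rho$, divide the neighbours of each $u\in U$ into as few groups $J$ of size at most $\rho$ as possible. Impose $|J|\,x(u)+x(J)\ge|J|$ for each group, together with $0\le x\le1$. These $O(n+n^2/\rho)$ inequalities hold for all vertex covers and imply $\rho x(u)+x(v)\ge1$ on every edge. Thus $\rho x$ is a fractional vertex cover, and the system is a $\rho$-relaxation on a bipartite graph.

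**Remark 5.4:** The graphs are obtained by a random choice, and $n$ must be extremely large in terms of $\delta$ and $\varepsilon$. We do not determine the factor $n^{o(1)}$, or the trade-off when $\rho$ grows with $n$. The bounds concern a single formulation that serves all weights. They are not lower bounds on the running time of algorithms.
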